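# The Number and Size of Best-Possible Cutting Planes and Estimators of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The top level of the *Reformulation-Linearization Technique* (RLT) describes all products of $n$ binary variables with $2^n$ inequalities. We study the polytope that remains when only the products of degree at most $d$ are kept. Let $d\ge2$ be fixed, let $D=\binom nd$, and let $n\to\infty$. We prove that the number of facets lies between $n^{(d/2-o(1))D}$ and $n^{((d+1)/2+o(1))D}$. We also prove that the largest coefficient of a facet, in coprime integer form, is $n^{(d/2+o(1))D}$. Up to the $o(1)$ term, this is the maximum over all 0-1 polytopes of the same dimension. The same bounds hold for the best-possible degree-$d$ over- and under-estimators of the monomial $x_1\cdots x_n$. In particular, the Boolean quadric polytope and the cut polytope of the complete graph have $2^{\Theta(n^2\log n)}$ facets.

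**Keywords:** polynomial optimisation, cutting planes, Boolean quadric polytope, cut polytope, 0-1 polytopes.

## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) of Sherali and Adams [20] strengthens a linear programming (LP) relaxation by introducing variables for products of higher and higher degree. Since these variables soon become too numerous, Djeumou Fomeni, Kaparis and Letchford [9] proposed to keep only those of degree at most $d$, and to recover the effect of the others with cutting planes. Their cuts are built from degree-$d$ estimators of monomials. By computer, they found 694 best-possible quadratic estimators for a monomial of degree only five.

This raises two basic questions about trading variables for cuts. How many cuts are needed, and how large must their coefficients be? For $d=2$, these are questions about the facets of the Boolean quadric polytope, or equivalently the cut polytope. To our knowledge, it had not been decided whether either quantity is superexponential in the dimension.

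We show that both are. Let $M(n,d)$ be the convex hull of the vectors formed by all products of at most $d$ out of $n$ binary variables, and let $D=\binom nd$. For fixed $d\ge2$ and $n\to\infty$, we prove three results.

1. The number of facets of $M(n,d)$ is at least $n^{(d/2-o(1))D}$ and at most $n^{((d+1)/2+o(1))D}$. The lower bound applies to any relaxation in the same variables whose error is at most $n^{-\gamma}$ for all objectives with coefficients in $[-1,1]$. Here $\gamma$ is a constant that depends on $d$.
2. The largest coefficient of a facet, in coprime integer form, is $n^{(d/2+o(1))D}$.
3. The best-possible degree-$d$ over-estimators of $x_1\cdots x_n$ obey the same bounds on number and coefficients. So do the under-estimators.

Thus the logarithm of the largest coefficient is determined asymptotically. The logarithm of the number of facets is determined within a factor of $1+1/d+o(1)$, and we do not close this last gap.

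Section 2 surveys earlier work. Section 3 fixes notation and gives the upper bounds. Section 4 contains the main construction, which encodes a linear system with almost $D$ unknowns in a valid inequality on only $n$ binary variables. The lower bounds are derived in Section 5, and applied to estimators and the cut polytope in Section 6. Section 7 lists some open questions.

## 2 Literature Review

We recall work on estimators in Subsection 2.1, on the quadratic case in Subsection 2.2, and on general 0-1 polytopes in Subsection 2.3.

### 2.1 The RLT and low-degree estimators

Let $N=\{1,\ldots,n\}$ and $x_S=\prod_{i\in S}x_i$. The polytope studied in this paper is
$$M(n,d)=\operatorname{conv}\left\{(x_S)_{1\le|S|\le d}:\ x\in\{0,1\}^n\right\}.$$
For $d=n$ it is a simplex, whose $2^n$ facets are the top-level RLT inequalities (see [20] and Theorem 1 of [9]). Every $M(n,d)$ is a projection of this simplex.

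A multilinear polynomial $h$ of degree at most $d<n$ is an *over-estimator* of $x_N$ if $h\ge x_N$ on $\{0,1\}^n$, or equivalently on $[0,1]^n$. *Under-estimators* are defined analogously. An estimator is *best-possible* if its inequality defines a facet of the convex hull obtained by appending the coordinate $x_N$ to the vertices of $M(n,d)$. The best-possible estimators are described in [9] for $d=n-1$, and enumerated there for $d=2$ and $n\le5$.

### 2.2 The Boolean quadric and cut polytopes

The polytope $M(n,2)$ is the Boolean quadric polytope of Padberg [16]. It is affinely equivalent to the cut polytope of the complete graph $K_{n+1}$ [6]. Many families of facets are collected in [8], but complete lists exist only for small $n$. For example, the cut polytope of $K_8$ has 217,093,472 facets [7]. If additional variables are allowed, the number of inequalities needed is between $1.5^n$ and $2^n$ [15].

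The gates of a Boolean circuit can be enforced by quadratic penalties, as in Rosenberg [18]. Consequently, any 0-1 polytope whose vertices are recognised by a small circuit is a projection of a face of a Boolean quadric polytope [10]. We use this idea. Applied directly, however, it spends a binary variable on each coordinate of the encoded polytope, whereas we must encode almost $\binom nd$ coordinates.

### 2.3 General 0-1 polytopes

Ziegler [21] surveys extremal questions for 0-1 polytopes, with cut polytopes as a principal example. Volume arguments show that a 0-1 polytope of dimension $k$ has $O((k-2)!)$ facets [11]. Bárány and Pór [3] proved, using random polytopes, that the number can be superexponential. Gatzouras *et al.* [12] improved their bound to $k^{(1/2-o(1))k}$. Our lower bound has this same form, with $k$ the dimension of $M(n,d)$.

Facet coefficients in dimension $k$ are at most $k^{k/2}$. Work of Håstad [13] and Alon and Vũ [2] yields specially built 0-1 polytopes that reach $k^{(1/2-o(1))k}$ (see [21]). In a related direction, Podolskii [17] constructed threshold functions of fixed degree $d$ that need weights $n^{\Omega(n^d)}$. That result concerns polynomials with a prescribed sign pattern, rather than facets.

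## 3 Notation and Upper Bounds

From now on, $d\ge2$ is fixed and $n$ is large. We write $[k]$ for $\{1,\ldots,k\}$, and $|x|$ for the sum of the entries of a 0-1 vector $x$.

### 3.1 Inequalities as polynomials

Let $\mathcal P$ be the space of multilinear polynomials of degree at most $d$ in $n$ variables. The polytope $M(n,d)$ has full dimension
$$\Delta=\sum_{j=1}^d\binom nj=(1+o(1))D.$$
We identify linear inequalities on $\mathbb R^\Delta$ with inequalities $f\ge0$, where $f\in\mathcal P$. Points of $\mathbb R^\Delta$ then correspond to linear functionals $Y$ on $\mathcal P$ with $Y(1)=1$.

We call $f$ *valid* if it is non-negative on $\{0,1\}^n$, and a *facet polynomial* if it also defines a facet. A *zero* of $f$ always means a zero in $\{0,1\}^n$. We use two standard properties of full-dimensional polytopes.

- A member of $\mathcal P$ that vanishes at all zeros of a facet polynomial is a multiple of that polynomial.
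- Every valid $q$ is a sum of facet polynomials. Each of these vanishes at all zeros of $q$.

The *size* of a rational inequality is its largest absolute coefficient after scaling to coprime integers. The size of an estimator $h$ is the size of the inequality between $h$ and $x_N$.

For $f\in\mathcal P$ and $u_1,\ldots,u_d\in\mathbb R^n$, put
$$f[u_1,\ldots,u_d]=\sum_{s\in\{0,1\}^d}(-1)^{d-|s|}\,f\Big(x+\sum_{\rho=1}^d s_\rho u_\rho\Big).\tag{1}$$
Since $f$ has degree at most $d$, this is its mixed derivative in the directions $u_1,\ldots,u_d$. It is therefore independent of $x$ and linear in each $u_\rho$.

### 3.2 The upper bounds

The following result combines the usual volume argument [11, 21] with the fact that $M(n,d)$ has few vertices for its dimension.

**Proposition 1** *The number of facets of $M(n,d)$, and the number of best-possible degree-$d$ estimators of $x_N$, are at most $n^{((d+1)/2+o(1))D}$. All of them have size at most $n^{(d/2+o(1))D}$.*

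**Proof.** A full-dimensional lattice polytope in $\mathbb R^\Delta$ has volume at least $1/\Delta!$. Let $V$ be the volume of $M(n,d)$. The pyramids that join a given vertex to the facets not containing it have disjoint interiors, so there are at most $\Delta!\,V$ of them. Every facet misses one of any $\Delta+1$ affinely independent vertices. Hence there are at most $(\Delta+1)!\,V$ facets.

The facets given by best-possible over-estimators project onto full-dimensional lattice polytopes in $M(n,d)$ with disjoint interiors. So there are at most $\Delta!\,V$ of them, and likewise for under-estimators.

To bound $V$, pass to the coordinates $\prod_{i\in S}(1-2x_i)$. This affine map is triangular with diagonal entries $(-2)^{|S|}$, so it increases volume. The image has $2^n$ vertices, each of length $\sqrt\Delta$. Their largest inner product with a standard Gaussian vector has mean at most $\sqrt{2n\Delta\ln 2}$. The support function therefore has mean $O(\sqrt n)$ on the unit sphere.

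Urysohn's inequality [19] states that a convex body has at most the volume of the ball whose radius is this mean. Thus $V^{1/\Delta}=O(\sqrt{n/\Delta})$, and
$$(\Delta+1)!\,V\le\big(O(\sqrt{n\Delta})\big)^\Delta=n^{((d+1)/2+o(1))D}.$$

Finally, a facet of a full-dimensional 0-1 polytope in $\mathbb R^k$ can be written with coefficients that are, up to sign, $k\times k$ minors of a 0-1 matrix. By Hadamard's inequality, its size is at most $k^{k/2}$. Take $k=\Delta$ or $k=\Delta+1$. □

## 4 Encoding Linear Systems in Valid Inequalities

Our aim is to impose linear equations on the coefficients of a polynomial by prescribing its zeros. Subsection 4.1 shows how such equations can have large multipliers. Subsection 4.2 lets one equation involve several coefficients without unwanted cross terms. The two devices are combined in Subsections 4.3 and 4.4.

### 4.1 Large multipliers from 0-1 vectors

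Let $p$ be a prime and $1\le K<p$. Index the coordinates of $\mathbb R^{p^2}$ by the points $\omega$ of the plane $\mathbb F_p^2$, and let $e_\omega$ denote the unit vectors. A *line vector* is the incidence vector of one of the $Kp$ lines with slope in $[K]$. The first part of the next lemma rests on a classical identity for nets (see [5]).

**Lemma 1** *The following statements hold.*

*(i) For each point $\omega$ and each integer $t$ with $|t|\le K$, there is a 0-1 vector $g(\omega,t)$ such that $g(\omega,t)-te_\omega$ is a signed sum of at most $2p$ line vectors. Moreover, $g(\omega,0)=0$ and $g(\omega,1)=e_\omega$.*

*(ii) There are a set $\Omega$ of at least $p^2-Kp$ points, and linear forms $\ell_\omega$ ($\omega\in\Omega$) with coefficients in $[-1,1]$, that vanish on all line vectors. For $\omega,\omega'\in\Omega$, the value $\ell_\omega(e_{\omega'})$ is 1 if $\omega=\omega'$, and 0 otherwise.*

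**Proof.** For $t\le0$, take the union of the lines through $\omega$ with slopes $1,\ldots,|t|$, and delete $\omega$. Let $g(\omega,t)$ be the incidence vector of this set. The lines meet only in $\omega$, so $g(\omega,t)-te_\omega$ is the sum of their line vectors. Set $g(\omega,1)=e_\omega$, and $g(\omega,t)=\mathbf 1-g(\omega,-t)$ for $t\ge2$. Since $\mathbf 1$ is the sum of $p$ parallel line vectors, (i) follows.

The quotient of $\mathbb R^{p^2}$ by the span of the line vectors has dimension at least $p^2-Kp$. Among the images of the unit vectors, choose a basis with the largest absolute determinant. Let $\Omega$ index this basis, and let the $\ell_\omega$ be its coordinate forms. Cramer's rule gives $|\ell_\omega(e_{\omega'})|\le1$ for every point $\omega'$. □

**Example 1:** Let $p=3$ and $K=2$. The lines of slopes 1 and 2 through the origin contain the further points $(1,1)$, $(2,2)$, $(1,2)$ and $(2,1)$. If a linear form vanishes on both lines, then its coefficients at these four points sum to $-2$ times its coefficient at the origin. □

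### 4.2 A dense hypergraph with many induced matchings

A set of edges of a hypergraph is an *induced matching* if the edges are pairwise disjoint and their union contains no other edge. Any subset of an induced matching is again one. Dense graphs that split into induced matchings were constructed in [1, 4]. We need a version for hypergraphs, with matchings of constant cardinality.

**Lemma 2** *For every $\varepsilon>0$, there are integers $b\ge1/\varepsilon$, $C$ and $R$, and a $d$-uniform hypergraph $H$ on $[C]$, whose edges are distinct sets*
$$U_{r,j}\ \ (r\in[R],\ j\in[b]),\qquad V_r\ \ (r\in[R]),\qquad A_0,\ldots,A_{2d},$$
*such that:*

*(i) $Rb\ge(1-\varepsilon)C^d/d!$;*

*(ii) for all $r,r'\in[R]$, the edges $U_{r,1},\ldots,U_{r,b},V_{r'},A_0,\ldots,A_{2d}$ form an induced matching.*

**Proof.** Fix $b$, and let $\nu>\max\{b,d\}$ be a prime. Let $\Gamma$ be the vector space over $\mathbb F_\nu$ whose coordinates are indexed by the triples $(\rho,\sigma,i)\in[d]\times[d]\times[b]$. Call a $d$-subset of $\Gamma$ *good* if any two of its members differ in every coordinate. As $\nu\to\infty$, the number of good sets is $(1-o(1))|\Gamma|^d/d!$. Translations act freely on the good sets, because $\nu>d$.

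In each orbit, choose a set $\{u_1,\ldots,u_d\}$ and define $v\in\Gamma$ by
$$v_{(\rho,\sigma,i)}=i^{-1}(u_\sigma-u_\rho)_{(\rho,\sigma,i)}.$$
Since $d\ge2$, we have $v\ne0$. For $i\in[b]$, the vectors $u_\rho+iv$ and $u_\sigma$ agree in coordinate $(\rho,\sigma,i)$. They are nevertheless distinct. This is clear if $\rho=\sigma$, and otherwise they differ in coordinate $(1,1,1)$, where $v$ vanishes.

It follows that, for any $U$ in the orbit, the sets $U+v,\ldots,U+bv$ are pairwise disjoint and their union contains no other good set.

Translation by $v$ splits the orbit into cycles of length $\nu$. Cut $\lfloor\nu/b\rfloor$ disjoint runs of $b$ consecutive sets from each cycle. Let $U_{r,1},\ldots,U_{r,b}$, for $r\in[R]$, be the runs obtained from all orbits. Then
$$(1-o(1))|\Gamma|^d/d!\le Rb\le|\Gamma|^d/d!.$$

Now add $\lceil b^{-1/d}|\Gamma|\rceil+d$ new vertices. They have at least $R$ subsets of cardinality $d$, from which we choose the $V_r$. Let $A_0,\ldots,A_{2d}$ be disjoint edges on $d(2d+1)$ further vertices. Then (ii) holds, and $C=(1+b^{-1/d}+o(1))|\Gamma|$. Taking $b$ large, and then $\nu$ large, gives (i). □

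### 4.3 Cells and tests

Fix $0<\varepsilon<1/2$, and take $H$ from Lemma 2. Choose a prime $p$ between $n^{(1-\varepsilon)/2}$ and $2n^{(1-\varepsilon)/2}$. Put
$$K=\lfloor\varepsilon p\rfloor,\qquad B=\left\lfloor\frac{(1-\varepsilon)n}{Cp^2}\right\rfloor,\qquad Q=(B|\Omega|)^d,$$
where $\Omega$ is given by Lemma 1. In the rest of this section and in Section 5, $n$ is large in terms of $d$ and $\varepsilon$. The constants in $O(\varepsilon)$ and $n^{O(1)}$ depend only on $d$. Since $|\Omega|\ge(1-\varepsilon)p^2$, we have
$$K\ge n^{1/2-\varepsilon}\qquad\text{and}\qquad R(b-1)Q\ge(1-O(\varepsilon))D.\tag{2}$$

A *position* is a sequence $((\beta_1,\omega_1),\ldots,(\beta_d,\omega_d))$ with $\beta_\rho\in[B]$ and $\omega_\rho\in\Omega$. We order $\Omega$, and number the positions lexicographically from 1 to $Q$. A *cell* is a pair $\kappa=(U,w)$, where $U$ is an edge of $H$ and $w$ is a position. There are at most $n^d$ cells. They index the unknowns $a_\kappa$ of our linear systems.

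A *term* consists of a cell $\kappa$ and $d$ integers $t_1,\ldots,t_d\in[-K,K]$. A *test* $T$ is a collection of terms whose edges are distinct and form an induced matching. It defines the linear form
$$T(a)=\sum_{\text{terms}}t_1\cdots t_d\,a_\kappa.$$
A multiplier $t$ with $|t|\le K$ is represented by $(t,1,\ldots,1)$.

We encode a test with $O(\log n)$ bits, by listing its edges, position numbers and integers. A set of tests is *simple* if its codes are recognised by a circuit with at most $\sqrt n$ AND and NOT gates. In particular, a set defined by a fixed number of arithmetic conditions is simple, since a polylogarithmic number of gates then suffices.

Finally, let $q$ be a valid polynomial. A linear functional on $\mathcal P$ is *$q$-negligible* if it has the form
$$f\mapsto\sum_z\lambda_zf(z),\qquad\sum_z|\lambda_z|\le n^{O(1)},$$
where $z$ ranges over the zeros of $q$. A combination of $n^{O(1)}$ such functionals, with multipliers of absolute value $n^{O(1)}$, is again $q$-negligible.

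### 4.4 The encoding

**Proposition 2** *There are linear functionals $\tau_\kappa$ on $\mathcal P$, one for each cell, such that $\tau_\kappa(f)$ is a signed sum of $2^d$ degree-$d$ coefficients of $f$, and the following holds. Let $\mathcal T$ be a simple set of tests, and suppose that $T(a)\ge0$ for all $T\in\mathcal T$. Then there is a valid $q\in\mathcal P$ such that:*

*(i) $\tau_\kappa(q)=a_\kappa$ for every cell $\kappa$;*

*(ii) the coefficients of $q$ have absolute value at most $n^{O(1)}\|a\|_\infty$;*

*(iii) if $T\in\mathcal T$ and $T(a)=0$, then $f\mapsto T(\tau(f))$ is $q$-negligible.*

**Proof.** We construct $q$ in three steps, and verify (iii) in a fourth.

*Step 1: the main variables.* For each vertex $i\in[C]$ and each $\beta\in\{0,\ldots,B\}$, take a block $x^{i,\beta}$ of $p^2$ binary variables. This uses at most $(1-\varepsilon)n+o(n)$ variables.

For $g\in\mathbb R^{p^2}$, let $g^{i,\beta}\in\mathbb R^n$ be the vector with $g$ in block $(i,\beta)$, with $-g$ in block $(i,0)$, and with zeros elsewhere. For a cell $\kappa$ with edge $\{i_1<\cdots<i_d\}$ and position $((\beta_\rho,\omega_\rho))_\rho$, define
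$$\tau_\kappa(f)=f\big[e_{\omega_1}^{i_1,\beta_1},\ldots,e_{\omega_d}^{i_d,\beta_d}\big],\qquad P_\kappa(x)=\prod_{\rho=1}^d\ell_{\omega_\rho}\big(x^{i_\rho,\beta_\rho}\big).$$
Each direction is a difference of two unit vectors, so $\tau_\kappa$ has the stated form. Let $P=\sum_\kappa a_\kappa P_\kappa$. By Lemma 1(ii), $\tau_\kappa(P)=a_\kappa$.

*Step 2: settings.* A *setting* gives each vertex $i\in[C]$ a *role* $\rho(i)\in[d]$, an *address* $\beta(i)\in[B]$, and a *content* $g_i$. The content must be a line vector, or a vector $g(\omega,t)$ with $\omega\in\Omega$ and $|t|\le K$.

A setting is *null* if every edge of $H$ has a vertex whose content is zero or a line vector. A null setting stays null if some of its contents are erased, that is, replaced with zero.

Each test also defines a setting. For each term, the $\rho$th smallest vertex of its edge receives role $\rho$, address $\beta_\rho$ and content $g(\omega_\rho,t_\rho)$. All other vertices receive role 1, address 1 and content zero.

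We build a circuit whose input is a flag bit, followed by the $O(\log n)$-bit code of a test or of a setting. It accepts precisely the tests in $\mathcal T$ and the null settings. It also outputs the contents $g_i$, bits $r_{i\rho}$ indicating the roles, and bits $z_{i\beta}$ indicating the addresses.

Apart from a table listing $\Omega$ and the circuit for $\mathcal T$, each output bit needs only a polylogarithmic number of gates. The total is therefore at most $\sqrt n+(p^2+B)\operatorname{polylog}(n)=o(n)$. We introduce one binary variable for each input and each gate.

*Step 3: the penalty.* Introduce binary variables $s_1,\ldots,s_d$, called *switches*, and binary variables $y_{i\rho}$ and $y_i$. Fewer than $n$ variables have been used. The rest do not occur in $q$, and are set to zero in all points considered below.

On binary values, the polynomials $uv-2uw-2vw+3w$ and $(u+w-1)^2$ are non-negative. They vanish precisely when $w=uv$ and $w=1-u$, respectively. Let $G$ be the sum of the following polynomials, made multilinear:

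- these penalties, for all gates and for the equations $y_{i\rho}=r_{i\rho}s_\rho$;
- one minus the acceptance bit;
- $(y_i-\sum_\rho y_{i\rho})^2$ and $\big\|\sum_{\beta=0}^Bx^{i,\beta}-g_i\big\|_2^2$, for each $i$;
- $y_i|x^{i,0}|$, for each $i$;
- $(2-y_i-z_{i\beta})|x^{i,\beta}|$, for each $i$ and each $\beta\ge1$.

Then $G$ is quadratic, valid and integer-valued. None of its monomials contains block variables of two different vertices, so $\tau_\kappa(G)=0$.

There is exactly one zero of $G$ for each accepted input and each $s\in\{0,1\}^d$. At this zero, the content $g_i$ sits in block $(i,\beta(i))$ if $s_{\rho(i)}=1$, and in block $(i,0)$ otherwise. All other blocks vanish. For a fixed input, these $2^d$ zeros have the form $x^0+\sum_\rho s_\rho u_\rho$, where
$$u_\rho=\delta_\rho+\sum_{i:\,\rho(i)=\rho}g_i^{\,i,\beta(i)}.\tag{3}$$
Here $\delta_\rho$ is the incidence vector of the variable $s_\rho$ together with the variables $y_{i\rho}$ and $y_i$ for which $\rho(i)=\rho$. Note that $\delta_\rho$ depends only on the roles.

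At the zeros belonging to a null setting, every $P_\kappa$ vanishes. At those belonging to a test $T$, only the edges of $T$ contribute to $P$, because they form an induced matching. Lemma 1 then gives $P=s_1\cdots s_d\,T(a)\ge0$. Hence
$$q=P+\Big(\max_{x\in\{0,1\}^n}|P(x)|\Big)G$$
is valid. It satisfies (i). It also satisfies (ii), since the coefficients of the $\ell_\omega$ lie in $[-1,1]$.

*Step 4: proof of (iii).* For a null setting, or for a test in $\mathcal T$ with $T(a)=0$, all $2^d$ points just described are zeros of $q$. By (1), the functional $f[u_1,\ldots,u_d]$ is then $q$-negligible.

We first make the following claim. Take a null setting. For each $\rho$, let $v_\rho$ be either $\delta_\rho$, or the vector $g_i^{\,i,\beta(i)}$ for one vertex $i$ with role $\rho$. Then $f[v_1,\ldots,v_d]$ is $q$-negligible.

To see this, write each $v_\rho$ of the second kind as $(\delta_\rho+v_\rho)-\delta_\rho$, and expand. Each resulting functional is $\pm f[u_1,\ldots,u_d]$ for a setting obtained from the given one by erasing contents. Such settings are null, which proves the claim.

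Now let $T\in\mathcal T$ satisfy $T(a)=0$. Use (3) to expand $f[u_1,\ldots,u_d]$ into at most $(C+1)^d$ functionals $f[v_1,\ldots,v_d]$. Suppose that the $v_\rho$ do not come from the $d$ vertices of a single edge of $T$. Erasing all other contents then leaves a null setting, because the edges of $T$ form an induced matching. So the claim applies. It follows that the sum of the remaining functionals,
$$\sum_{\text{terms of }T}f\big[g(\omega_1,t_1)^{i_1,\beta_1},\ldots,g(\omega_d,t_d)^{i_d,\beta_d}\big],\tag{4}$$
is $q$-negligible.

In each summand of (4), replace $g(\omega_\rho,t_\rho)$ with $t_\rho e_{\omega_\rho}=t_\rho\,g(\omega_\rho,1)$, for $\rho=1,\ldots,d$ in turn. By Lemma 1(i), each replacement changes the summand by a combination of at most $2p$ functionals, with multipliers of absolute value at most $K^d$. Each of these functionals involves permitted contents on a single edge, one of which is a line vector. Such contents form a null setting, so the claim applies again.

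After all replacements, (4) has become $T(\tau(f))$. □

## 5 The Lower Bounds

We apply Proposition 2 to two linear systems. The first has many essentially different solutions, and the second forces geometric growth.

### 5.1 The number of cutting planes

Let $\mathcal F$ be a set of inequalities that are valid for $M(n,d)$. We say that $\mathcal F$ has *error at most $\eta$* if the following holds for every $q\in\mathcal P$ with coefficients in $[-1,1]$: the lower bound obtained by minimising the linearisation of $q$ subject to $\mathcal F$ is within $\eta$ of the minimum of $q$ over $\{0,1\}^n$.

**Theorem 1** *For each fixed $d\ge2$, there is a constant $\gamma$ such that every set of valid inequalities for $M(n,d)$ with error at most $n^{-\gamma}$ has at least $n^{(d/2-o(1))D}$ members. In particular, $M(n,d)$ has at least this many facets.*

**Proof.** We construct many points outside $M(n,d)$, no two of which are cut off by the same valid inequality. (Compare the hiding sets of [14].)

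Let $\Pi$ be the set of products of $d$ integers from $[K]$. Counting only products of distinct primes, we obtain $|\Pi|\ge K^{d-o(1)}$. For $0\le k\le2d$, let $\alpha_k$ be the cell $(A_k,1)$.

Let $\mathcal T$ consist of the tests
$$\pm\big(a_{\alpha_{k+1}}-Ka_{\alpha_k}\big)\qquad(0\le k<2d),\tag{5}$$
together with the tests
$$a_{(U_{r,1},w)}+\sum_{j=2}^b\mu_j\,a_{(U_{r,j},w)}+\sum_{k=0}^{2d}\eta_k\,a_{\alpha_k}.\tag{6}$$
In (6), $r\in[R]$, $w\in[Q]$ and $\mu_2,\ldots,\mu_b\in\Pi$ are arbitrary. Every factorisation of $\mu_j$ into $d$ integers from $[K]$ is allowed. The $\eta_k$ are the base-$K$ digits of $\sum_j\mu_j^2$, which is less than $K^{2d+1}$. By Lemma 2(ii), these are indeed tests. They are defined by a fixed number of arithmetic conditions, so $\mathcal T$ is simple.

Call the cells $(U_{r,j},w)$ with $j\ge2$ *free*. A *choice* $c$ assigns to each free cell a pair of consecutive elements of $\Pi$. By (2), the number of choices is
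$$(|\Pi|-1)^{R(b-1)Q}\ge n^{(d/2-O(\varepsilon))D}.\tag{7}$$

Each choice defines an integer vector $a^c$, as follows. For given $r$ and $w$, let $\lambda_j<\lambda_j'$ be the pair assigned to $(U_{r,j},w)$, and put
$$a^c_{(U_{r,j},w)}=-(\lambda_j+\lambda_j')\quad(j\ge2),\qquad a^c_{(U_{r,1},w)}=\sum_{j=2}^b\lambda_j\lambda_j'.$$
Put $a^c_{\alpha_k}=K^k$, and set all other entries to zero. Different choices give vectors that differ at some free cell.

At $a^c$, the tests (5) vanish, and (6) takes the value
$$\sum_{j=2}^b(\mu_j-\lambda_j)(\mu_j-\lambda_j').$$
This is non-negative, since no element of $\Pi$ lies strictly between $\lambda_j$ and $\lambda_j'$. Let $q_c$ be the polynomial given by Proposition 2. As $\|a^c\|_\infty\le K^{2d+1}$, its coefficients have absolute value $n^{O(1)}$.

Write $\theta=\tau_{\alpha_0}$. The tests (5) show that each $\tau_{\alpha_k}-K^k\theta$ is $q_c$-negligible. Now fix a free cell $\kappa=(U_{r,j},w)$. The test (6) vanishes at $a^c$ when $\mu_i=\lambda_i$ for all $i$. It still vanishes when $\mu_j$ alone is changed to $\lambda_j'$. Subtracting the two functionals, we find that
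$$(\lambda_j'-\lambda_j)\,\tau_\kappa+(\lambda_j'^{\,2}-\lambda_j^2)\,\theta$$
is $q_c$-negligible. Dividing by $\lambda_j'-\lambda_j\ge1$ shows that $\tau_\kappa-a^c_\kappa\theta$ is $q_c$-negligible.

Express each of these functionals as a combination of evaluations at zeros of $q_c$. Replace the multipliers with their absolute values, sum over the free cells, and add one more evaluation at a zero of $q_c$. This gives a functional $E_c$ with $E_c(q_c)=0$ and $1\le E_c(1)\le n^{O(1)}$, such that
$$|\tau_\kappa(f)-a^c_\kappa\,\theta(f)|\le E_c(f)\tag{8}$$
for every valid $f$ and every free cell $\kappa$. Define
$$Y_c=\frac{2E_c-\theta}{2E_c(1)}.$$
Since $\theta(1)=0$, we have $Y_c(1)=1$. So $Y_c$ is a point of $\mathbb R^\Delta$.

Suppose that a valid $f$ cuts off $Y_c$. Then $\theta(f)>2E_c(f)\ge0$, and (8) gives
$$\left|\frac{\tau_\kappa(f)}{\theta(f)}-a^c_\kappa\right|<\frac12$$
for every free cell. Thus $c$ can be recovered from $f$ by rounding. Each valid inequality therefore cuts off $Y_c$ for at most one choice $c$.

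On the other hand, $\theta(q_c)=1$, so $Y_c(q_c)=-1/(2E_c(1))$. The minimum of $q_c$ over $\{0,1\}^n$ is zero. After $q_c$ is divided by its largest absolute coefficient, its value at $Y_c$ is less than $-n^{-\gamma}$, for a constant $\gamma$ that depends only on $d$.

A set of inequalities with error at most $n^{-\gamma}$ must therefore cut off every $Y_c$. Its cardinality is at least the number in (7). Since $\varepsilon$ can be arbitrarily small, the theorem follows. □

### 5.2 The size of the coefficients

**Theorem 2** *For each fixed $d\ge2$, the largest size of a facet of $M(n,d)$ is $n^{(d/2+o(1))D}$.*

**Proof.** The upper bound is in Proposition 1. For the lower bound, run through the pairs $(r,w)\in[R]\times[Q]$ in lexicographic order. For each pair, list the cells
$$(U_{r,1},w),\ \ldots,\ (U_{r,b},w),\ (V_r,w).$$
This gives a sequence $\kappa_1,\ldots,\kappa_L$ of $L=R(b+1)Q$ distinct cells. By Lemma 2(ii), the edges of any two consecutive cells form an induced matching. Hence the forms
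$$\pm\big(a_{\kappa_{l+1}}-K^da_{\kappa_l}\big)\qquad(1\le l<L)$$
are tests, and they make up a simple set.

All of these tests vanish at the vector with $a_{\kappa_l}=K^{d(l-1)}$ and with zeros elsewhere. Let $q$ be the polynomial that Proposition 2 gives for this vector, and write $q$ as a sum of facet polynomials. Since $\tau_{\kappa_1}(q)=1$, some summand $f$ has $\tau_{\kappa_1}(f)\ne0$.

The polynomial $f$ vanishes at all zeros of $q$, so every $q$-negligible functional vanishes at $f$. Therefore
$$\tau_{\kappa_L}(f)=K^{d(L-1)}\,\tau_{\kappa_1}(f).$$
Scale $f$ to have coprime integer coefficients. Then $|\tau_{\kappa_1}(f)|\ge1$, and $\tau_{\kappa_L}(f)$ is a signed sum of $2^d$ coefficients. By (2), the size of $f$ is at least
$$2^{-d}K^{d(L-1)}\ge n^{(d/2-O(\varepsilon))D}.$$
Again, $\varepsilon$ can be arbitrarily small. □

## 6 Consequences

We now return to the estimators of [9], and then specialise to $d=2$.

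### 6.1 Best-possible estimators

An estimator $h$ is best-possible if and only if it is the only member of $\mathcal P$ that agrees with $x_N$ at all 0-1 points where $h$ does. We use this criterion to convert facets into estimators.

**Theorem 3** *For each fixed $d\ge2$, the number of best-possible degree-$d$ over-estimators of $x_1\cdots x_n$ lies between $n^{(d/2-o(1))D}$ and $n^{((d+1)/2+o(1))D}$. Their largest size is $n^{(d/2+o(1))D}$. The same statements hold for under-estimators.*

**Proof.** By Proposition 1, only the lower bounds remain.

Let $f$ be a facet polynomial with $f(\mathbf 1)>0$, scaled so that $f(\mathbf 1)=1$. Then $f$ is an over-estimator. It agrees with $x_N$ at its zeros and at $\mathbf 1$, and these conditions determine it. So it is best-possible.

Complementing a set of variables permutes the facets of $M(n,d)$, and changes their sizes by a factor of at most $\Delta+1$. Every facet can be mapped in this way to one with $f(\mathbf 1)>0$. As there are only $2^n$ complementations, Theorems 1 and 2 give the result for over-estimators.

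For under-estimators, split the variables as $(x,w)$, where $x$ has $n-d-1$ entries and $w$ has $d+1$. Let $f(x)$ be a facet polynomial of $M(n-d-1,d)$ with $f(\mathbf 1)=1$. Put $w^0=(0,0,1,\ldots,1)$, and let $\operatorname{dist}$ denote Hamming distance. The polynomial
$$F(x,w)=f(x)-1+(1-w_1-w_2)w_3\cdots w_{d+1}+2\operatorname{dist}(x,\mathbf 1)\operatorname{dist}(w,w^0)$$
has degree at most $d$. It has the following properties:

- $F(x,w^0)=f(x)$;
- $F(\mathbf 1,w)=0$ whenever $w\notin\{w^0,\mathbf 1\}$;
- $F\ge0$ at every 0-1 point other than $(\mathbf 1,\mathbf 1)$.

Let $M^-$ be the convex hull of all vertices of $M(n,d)$ except the all-ones vertex. It is full-dimensional, because $d<n$. Write $F$ as a sum of facet polynomials of $M^-$. Some summand $F'$ is positive at $(\mathbf 1,w^0)$, and we scale it to take the value 1 there. Since $F'$ vanishes at all zeros of $F$, we have $F'(x,w^0)=f(x)$.

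The polynomial $F'(\mathbf 1,w)$ has degree at most $d$ in $d+1$ variables. Its alternating sum over $\{0,1\}^{d+1}$ is therefore zero. Only $w^0$ and $\mathbf 1$ contribute, and they have the same parity. Hence $F'(\mathbf 1,\mathbf 1)=-1$.

Thus $-F'$ is an under-estimator that is exact at the zeros of $F'$ and at the all-ones point. These conditions determine it, so it is best-possible.

We recover $f$ from $F'$ by substituting $w=w^0$. So distinct $f$ give distinct under-estimators, and the size drops by a factor of at most $2^{d+1}$. Replacing $n$ with $n-d-1$ affects only the $o(1)$ terms. □

### 6.2 The quadratic case

**Corollary 1** *The Boolean quadric polytope on $n$ variables, and the cut polytope of $K_n$, each have between $n^{(1/2-o(1))n^2}$ and $n^{(3/4+o(1))n^2}$ facets. In both cases, the largest size of a facet is $n^{(1/2+o(1))n^2}$.*

**Proof.** Set $d=2$ in Proposition 1 and Theorems 1 and 2. The cut polytope of $K_{n+1}$ is the image of $M(n,2)$ under the map $z_{0i}=x_i$, $z_{ij}=x_i+x_j-2x_{\{i,j\}}$ [6]. This map preserves the number of facets, and changes their sizes by a factor of $O(n)$. □

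**Remark:** The triangle, hypermetric and gap inequalities [8] all state that a product of two affine functions is non-negative on $\{0,1\}^n$. The zeros of such a product form the union of two affine sections of the cube. Each section is determined by at most $n+1$ of its points. So there are only $2^{O(n^2)}$ facets of this kind, which by Corollary 1 is a vanishing fraction of all facets.

## 7 Concluding Remarks

For fixed $d\ge2$, removing the RLT variables of degree greater than $d$ turns $2^n$ inequalities with coefficients in $\{0,\pm1\}$ into $2^{\Theta(n^d\log n)}$ inequalities. Some of these have coefficients with $\Theta(n^d\log n)$ bits. The best-possible estimators of a single monomial already show the same growth. These results concern descriptions that serve all objectives at once. They do not prevent a small number of cuts from being effective on a given instance, as in the experiments of [9].

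The main open problem is the exact constant in the exponent of the number of facets, which lies between $d/2$ and $(d+1)/2$. We suspect that $d/2$ is correct. It would also be useful to know how many cuts are needed for errors larger than the $n^{-\gamma}$ of Theorem 1, and what happens when $d$ grows with $n$.

## References

[1] N. Alon, A. Moitra & B. Sudakov (2013) Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 15, 1575–1596.

[2] N. Alon & V.H. Vũ (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 79, 133–160.

[3] I. Bárány & A. Pór (2001) On 0-1 polytopes with many facets. *Adv. Math.*, 161, 209–228.

[4] Y. Birk, N. Linial & R. Meshulam (1993) On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inf. Theory*, 39, 186–191.

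[5] R.H. Bruck (1963) Finite nets II: uniqueness and imbedding. *Pacific J. Math.*, 13, 421–457.

[6] C. De Simone (1990) The cut polytope and the Boolean quadric polytope. *Discr. Math.*, 79, 71–75.

[7] M.M. Deza & M. Dutour Sikirić (2016) Enumeration of the facets of cut polytopes over some highly symmetric graphs. *Int. Trans. Oper. Res.*, 23, 853–860.

[8] M.M. Deza & M. Laurent (1997) *Geometry of Cuts and Metrics.* Berlin: Springer.

[9] F. Djeumou Fomeni, K. Kaparis & A.N. Letchford (2015) Cutting planes for RLT relaxations of mixed 0-1 polynomial programs. *Math. Program.*, 151, 639–658. (We refer to the preprint of December 2013.)

[10] S. Fiorini, S. Massar, M.K. Patra & H.R. Tiwary (2015) Generalized probabilistic theories and conic extensions of polytopes. *J. Phys. A*, 48, 025302.

[11] T. Fleiner, V. Kaibel & G. Rote (2000) Upper bounds on the maximal number of facets of 0/1-polytopes. *Eur. J. Combin.*, 21, 121–130.

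[12] D. Gatzouras, A. Giannopoulos & N. Markoulakis (2005) Lower bound for the maximal number of facets of a 0/1 polytope. *Discr. Comput. Geom.*, 34, 331–349.

[13] J. Håstad (1994) On the size of weights for threshold gates. *SIAM J. Discr. Math.*, 7, 484–492.

[14] V. Kaibel & S. Weltge (2015) Lower bounds on the sizes of integer programs without additional variables. *Math. Program.*, 154, 407–425.

[15] V. Kaibel & S. Weltge (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discr. Comput. Geom.*, 53, 397–401.

[16] M.W. Padberg (1989) The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

[17] V.V. Podolskii (2009) Perceptrons of large weight. *Probl. Inf. Transm.*, 45, 46–53.

[18] I.G. Rosenberg (1975) Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.*, 17, 71–74.

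[19] R. Schneider (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn. Cambridge: Cambridge University Press.

[20] H.D. Sherali & W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discr. Math.*, 3, 411–430.

[21] G.M. Ziegler (2000) Lectures on 0/1-polytopes. In G. Kalai & G.M. Ziegler (eds.) *Polytopes: Combinatorics and Computation*, pp. 1–41. Basel: Birkhäuser.
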